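# Accurate Priors Can Create False Neighbors in Sparse Subspace Clustering: An Asymptotic Threshold and the Worst-Case Cost of Data Weighting

Claude

*Autonomous unpublished manuscript*

*Abstract*—Wu, Huang, Yang and Liu analyzed a weighted LASSO for sparse subspace clustering (SSC) and concluded that accurate prior information improves neighbor recovery. We determine how much an accurate prior can help or hurt the control of false neighbors at a given regularization factor. Here "accurate" means that only true neighbors have their weights lowered, using only inner products within their cluster. The setting is the semi-random model, with $N$ points near a fixed number of weakly correlated $d$-dimensional subspaces of $\mathbb R^n$, fixed sampling density, fixed noise level $\sigma$, and $d\to\infty$. For priors that do not depend on the point being represented, we compute a sharp threshold $n=\gamma^*d\log N$ above which false neighbors disappear. We then let $\sigma\to0$, with the regularization factor proportional to $\sigma/\sqrt d$. The worst such prior *raises* the threshold of the unweighted LASSO by a factor of exact order $(\sigma^2\log(1/\sigma))^{-1/3}$. We find the leading constant, which is attained by favoring about $d$ true neighbors. In the same limit, no accurate prior lowers the threshold by a factor as large as $7/4$. Finally, when its smoothing parameter is small, the weighting rule of Wu et al. produces harmful weights if they are computed for one point and reused for that point's strongest neighbor.

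*Index Terms*—Sparse subspace clustering, weighted LASSO, prior information, false discoveries, phase transition, lower bounds, double descent, data ordering.

## I. INTRODUCTION

### A. Overview

Subspace clustering asks for a partition of $y_1,\dots,y_N\in\mathbb R^n$ into clusters lying near unknown subspaces. SSC [2] regresses each point on the others under an $\ell_1$ penalty and uses the nonzero coefficients as the edges of a graph. With weights $w_j\in[0,1]$, the regression for the *target* $y_i$ is

$$\min_c\ \frac12\Big\|y_i-\sum_{j\ne i}c_jy_j\Big\|^2+\lambda\sum_{j\ne i}w_j|c_j| .\tag{1.1}$$

An index with $c_j\ne0$ is a *discovery*. It is *false* if $y_j$ and $y_i$ belong to different clusters. Soltanolkotabi, Elhamifar and Candès [3] studied unit weights and allowed $\lambda$ as small as a multiple of $\sigma/\sqrt d$, where $\sigma$ is the noise level and $d$ the subspace dimension. Wu et al. [1] proposed computing a preliminary representation $\tilde c$ and solving (1.1), at the same $\lambda$ as in [3], with

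$$w_j=\frac{\varepsilon}{|\tilde c_j|+\varepsilon}.\tag{1.2}$$

### B. Research Motivation

The analysis in [1] treats the weights as given numbers. Its guarantee against false discoveries never weakens when the weights of true neighbors are lowered, which suggests that a prior without mistakes is harmless. That paper closes with three questions: how to choose the weights, how to choose them jointly with $\lambda$, and whether information should be passed from a processed point to its strongest neighbor.

There is a reason for caution. A representation $c$ of the target by true neighbors leaves a noise residual of norm about $\sigma\sqrt{1+\|c\|^2}$, and points of other clusters enter the solution to fit this residual. If about $d$ true neighbors are nearly free of penalty, the regression relies on a nearly square, ill-conditioned system. Then $\|c\|$ is large, although every favored point is correct.

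### C. Paper Contribution

Items I–IV below concern the semi-random model with $d\to\infty$, a fixed number of clusters of size proportional to $d$, affinity $o(1/\sqrt{\log N})$, and a deterministic $\lambda$. In items II–IV we subsequently take $\sigma$ small, with $\lambda=\ell\sigma/\sqrt d$ for a fixed $\ell$.

*I. Sharp Threshold:* For accurate priors that do not depend on the target, we compute the threshold $n=\gamma^*d\log N$ from the limiting distribution of the weights. Below it there are polynomially many false discoveries (Theorem 3.1).

*II. Worst-Case Cost:* The unweighted threshold tends to a constant. The largest threshold among these priors is asymptotic to $\big(6/(\ell^4\sigma^2\log(1/\sigma))\big)^{1/3}$ (Theorem 3.2).

*III. Best-Case Gain:* We prove a lower bound for all accurate priors, including those that depend on the target. It is asymptotically attained, and it limits the gain over the unweighted LASSO to a factor below $7/4$ (Theorem 3.3).

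*IV. Data Ordering:* For small $\varepsilon\sqrt d$ and a suitable ambient dimension, the weights (1.2) computed from one point's LASSO solution cause no false discovery at that point. The same weights cause $N^{1-\delta}$ false discoveries at its strongest neighbor, for any prescribed $\delta>0$ (Theorem 3.4).

If instead $\sigma\to0$ first, an accurate prior causes false discoveries throughout $N\le n=o(d^2)$ (Proposition 3.5).

### D. Connection to Existing Works

The guarantees in [3]–[5] are sufficient conditions for unweighted SSC. Those of [3] assume affinity $O(1/\log N)$ and $n\gtrsim d\log^2N$. The closest work is [1], which extends [3] to the reweighting rule of [6]. In compressive sensing, a sufficiently accurate support estimate improves the recovery guarantees of weighted $\ell_1$-minimization [7]. We know of no earlier threshold or lower bound for weighted SSC.

Several ingredients are known. The restriction to true neighbors, followed by a dual certificate, comes from [3], [4]. That noise in the regressors acts as a ridge penalty is classical [8]. The peak of least squares at a square design is the double descent phenomenon [9], [10]. For deterministic weights, our scalar equations are of the standard kind found in [11]. We derive them from the convex Gaussian min-max theorem [12], which builds on work of Gordon and Stojnic, following the method of [13].

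The new parts are the extension to weights that depend on the dictionary, the exact optimization over all weight distributions, and the consequences for neighbor recovery.

Section II defines accurate priors and the scalar equations. Section III states and discusses the results, Section IV proves them, and Section V concludes. The lemmas are proved in the appendix.

## II. THE REDUCED PROBLEM AND ITS SCALAR DESCRIPTION

### A. Accurate Priors

Let the target $y$ belong to cluster 1, with subspace $\mathcal S_1$. Let $T$ index its $m$ true neighbors and let $O$ index the points of other clusters. Write $Y_T,Y_O$ for the corresponding data matrices and $\mathcal F\subset O$ for the set of false discoveries. In our model the data points are almost surely linearly independent, so (1.1) has a unique solution.

***Definition 2.1:*** A prior is *accurate* if $w_j=1$ for all $j\in O$ and $(w_j)_{j\in T}\in[0,1]^m$ is a measurable function of the Gram matrix of cluster 1. It is *external* if this function uses only the Gram matrix of $Y_T$. It has *profile* $\mu$ if $d^{-1}\sum_{j\in T}\delta_{w_j}$ converges weakly, in probability, to the deterministic measure $\mu$.

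Deterministic weights with $w_j=1$ on $O$ are accurate and external. When the first step of [1] makes no false discovery, its weights coincide with those of an accurate prior that is not external.

The *reduced problem* is (1.1) with $c$ supported on $T$. Denote its solution by $\bar c$ and its residual by $\bar r=\bar r_\parallel+\bar r_\perp$, with components in $\mathcal S_1$ and $\mathcal S_1^\perp$. A vector $c$ with residual $r$ solves (1.1) exactly when $y_j^Tr\in\lambda w_j\,\partial|c_j|$ for all $j$. Hence, for an accurate prior,

$$\mathcal F=\emptyset\iff\|Y_O^T\bar r\|_\infty\le\lambda .\tag{2.1}$$

### B. Scalar Equations

For $Z\sim\mathcal N(0,1)$ and $t\ge0$, put

$$q(t)=\Pr(|Z|>t),\qquad D(t)=t\,\mathbb E(|Z|-t)_+ .$$

Integration by parts gives $\mathbb E[|Z|(|Z|-t)_+]=q(t)$, so $\mathbb E(|Z|-t)_+^2=q(t)-D(t)$. The function $D$ is continuous and positive on $(0,\infty)$. As $t\to\infty$, we have $D(t)\sim q(t)=e^{-(1+o(1))t^2/2}$.

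Let $\mu$ be a measure of mass $\rho$ on $[0,1]$, and let $\sigma,\nu>0$. For unknowns $\theta>0$, $0<\chi<1$ and $\Gamma>1$, write

$$a=\int q(\theta w)\,d\mu(w),\qquad b=a-\int D(\theta w)\,d\mu(w),\qquad \phi=\frac{\chi}{\chi+\sigma^2},$$

and consider the system

$$1-\chi=a\phi,\qquad 1-\frac1\Gamma=b\phi^2,\qquad \theta\chi\sqrt\Gamma=\nu .\tag{2.2}$$

***Lemma 2.2:*** The system (2.2) has exactly one solution. It is continuous in $(\mu,\sigma,\nu)$, with the weak topology on $\mu$.

*[Proof]:* See Appendix A. □

The number $\Gamma=\Gamma(\mu)$ will be the limit of the noise amplification $1+\|\bar c\|^2$. Define

$$\gamma^*(\mu)=\frac{2\sigma^2\,\Gamma\,(1+\sigma^2+\chi^2)}{\nu^2}.\tag{2.3}$$

## III. THEORETICAL RESULTS

### A. Threshold Analysis

*Assumption 1:* $y_j=x_j+e_j$, where $x_j$ is uniform on the unit sphere of its subspace and $e_j\sim\mathcal N(0,\sigma^2I/n)$. All these vectors are independent. □

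*Assumption 2:* There are $L\ge2$ subspaces of dimension $d$, each with $(\rho+o(1))d$ points. Here $L$ and $\rho>1$ are fixed and $d\to\infty$. □

*Assumption 3:* $\max_{k\ne1}\mathit{aff}(1,k)^2\log N\to0$, where $\mathit{aff}(1,k)^2=\operatorname{tr}(P_1P_k)/d$ and $P_k$ projects onto $\mathcal S_k$. □

*Assumption 4:* $\lambda=\nu/\sqrt d$ and $n/(d\log N)\to\gamma$, with $\sigma,\nu,\gamma>0$ fixed. □

Assumption 3 is weaker than the affinity assumption of [1], and it includes orthogonal subspaces. We write "w.h.p." for "with probability tending to one as $d\to\infty$".

***Theorem 3.1:*** Under Assumptions 1–4, consider an external accurate prior with profile $\mu$.

*(a) (No false discoveries)* If $\gamma>\gamma^*(\mu)$, then $\mathcal F=\emptyset$ w.h.p.

*(b) (Many false discoveries)* If $\gamma<\gamma^*(\mu)$, then for every $\delta>0$, w.h.p. $|\mathcal F|\ge N^{1-\gamma/\gamma^*(\mu)-\delta}$.

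*[Proof]:* See Section IV-A. □

Let $\mu_\kappa=\kappa\delta_0+(\rho-\kappa)\delta_1$. This is the profile of a prior that gives vanishing weights to $\kappa d$ true neighbors. Thus $\mu_0$ means no weighting, while $\mu_\rho$ favors the whole cluster. Define $\theta_0$ and $\Gamma_0$ by

$$q(\theta_0)=1/\rho,\qquad \Gamma_0=\frac1{\rho D(\theta_0)} .$$

***Theorem 3.2:*** Fix $\rho>1$. Let $\sigma\to0$, with $\nu=O(\sqrt\sigma)$ and $K=\nu/\sigma^2\to\infty$. Put

$$\Gamma^\star=\Big(\frac{3K^2}{4\log K}\Big)^{1/3}.$$

Then $\gamma^*(\mu)\sim2\sigma^2\Gamma(\mu)/\nu^2$ uniformly in $\mu$, and the following hold.

*(a) (Worst prior)* $\sup_\mu\Gamma(\mu)\sim\Gamma^\star$. Equivalently,

$$\sup_\mu\gamma^*(\mu)\sim\Big(\frac{6\sigma^2}{\nu^4\log K}\Big)^{1/3}.\tag{3.1}$$

*(b) (Shape of the peak)* If $(\kappa-1)\Gamma^\star\to x\in\mathbb R$, then $\Gamma(\mu_\kappa)/\Gamma^\star\to\Lambda(x)$. For $x\ge1$, $\Lambda(x)=1/x$. For $x<1$, $\Lambda(x)$ is the root $z\in(0,1)$ of $2\sqrt z-1/z=x$. In particular, $\Lambda(1)=1$ and $\Lambda(0)=2^{-2/3}$.

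*(c) (Endpoints)* $\Gamma(\mu_0)\to\Gamma_0$ and $\Gamma(\mu_\rho)\to\rho/(\rho-1)$.

*[Proof]:* See Section IV-B. □

The next bound requires neither a profile nor independence from the target.

***Theorem 3.3:*** Under Assumptions 1–4, let

$$\gamma_{\min}=\frac{2\sigma^2}{\nu^2}\left[1+\Big(\frac1{\sqrt{\rho-1}}-\frac{\sigma+\nu\sqrt\rho}{(\sqrt\rho-1)^2}\Big)_+^2\right].$$

If $\gamma<\gamma_{\min}$, then for every accurate prior and every $\delta>0$, w.h.p. $|\mathcal F|\ge N^{1-\gamma/\gamma_{\min}-\delta}$. In the limit of Theorem 3.2,

$$\gamma_{\min}\sim\gamma^*(\mu_\rho),\qquad \frac{\gamma^*(\mu_0)}{\gamma_{\min}}\to\Big(1-\frac1\rho\Big)\Gamma_0<\frac74 .\tag{3.2}$$

*[Proof]:* See Section IV-C. □

We next examine a direct implementation of the data ordering suggested in [1, Sec. VI]. Let $y_1$ belong to cluster 1. Let $\tilde c$ solve (1.1) for $y_1$ with unit weights, and set $\tilde c_1=0$. Define $w$ by (1.2) with $\varepsilon=\bar\varepsilon/\sqrt d$. Let $i$ be the first index maximizing $|\tilde c_j|$.

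***Theorem 3.4:*** Fix $\ell>0$, $0<\delta<1$ and $\gamma>2\Gamma_0/\ell^2+2/\theta_0^2$. Let Assumptions 1–4 hold with $\nu=\ell\sigma$. If $\sigma$ is small enough, and $\bar\varepsilon>0$ is small enough depending on $\sigma$, then w.h.p.:

*(a)* the unweighted LASSO makes no false discovery for $y_1$ and none for $y_i$;

*(b)* the LASSO with weights $w$ makes no false discovery for $y_1$;

*(c)* the LASSO with weights $w$ makes at least $N^{1-\delta}$ false discoveries for $y_i$.

*[Proof]:* See Section IV-D. □

The last result reverses the order of the limits.

***Proposition 3.5:*** Let Assumptions 1–3 hold, with $N\le n=o(d^2)$ and $\lambda=\ell\sigma/\sqrt d$ for a fixed $\ell>0$. Give weight zero to $d$ fixed true neighbors and weight one to all other points. Then

$$\lim_{d\to\infty}\ \liminf_{\sigma\to0}\ \Pr(\mathcal F\ne\emptyset)=1 .$$

*[Proof]:* See Section IV-E. □

### B. Discussions

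1. The possible gain and loss are very unequal. At the density $\rho=5$ used in the experiments of [1], $\Gamma_0\approx1.65$ and the best gain in (3.2) is about $1.32$. The loss is unbounded as $\sigma\to0$, even for two orthogonal subspaces.

2. Formula (3.1) bears on the joint design of $\lambda$ and the weights. The unweighted threshold stays bounded when $\nu\asymp\sigma$. Within the range of Theorem 3.2, the threshold stays bounded over all external accurate priors exactly when $\nu\gtrsim\sqrt\sigma\,(\log(1/\sigma))^{-1/4}$.

3. Inequality (5.50) of [1] bounds $\|\bar r_\perp\|$ by a numerical multiple of $\sigma$. We show that $\|\bar r_\perp\|\to\sigma\sqrt{\Gamma(\mu)}$, so that inequality fails for general fixed weights. By Proposition 3.5, so does the bound (3.6) of [1], even with the added hypothesis $n\gtrsim d\log^2N$. Since the solution of (1.1) is continuous in $w$, sufficiently small positive weights can replace the zero weights.

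4. These examples do not show that the two-step algorithm of [1] fails, since its weights are adapted to the target. Parts (b) and (c) of Theorem 3.4 use the same weights and have opposite outcomes. A guarantee stated only in terms of the values of the weights cannot distinguish the two cases.

5. As in [1], we compare methods at equal $\lambda$ and count discoveries. We make no claim about the size of the false coefficients or the final clustering error. An accurate prior may also be useful by permitting a larger $\lambda$.

## IV. PROOFS

Let the columns of $U$ be an orthonormal basis of $\mathcal S_1$. For points of cluster 1, write $x_j=Ug_j/\|g_j\|$ with independent $g_j\sim\mathcal N(0,I_d/d)$. Let $g$ be the vector of the target, and let $G\in\mathbb R^{d\times m}$ collect the others. For $p,s>0$ define

$$H_{p,s}(c)=\frac p2\|g-Gc\|^2+\frac s2\|c\|^2+\lambda\sum_{j\in T}w_j|c_j|,\qquad V_{p,s}(G,g,w)=\min_cH_{p,s}(c).$$

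Let $\hat c$ minimize $H_{1,\sigma^2}$, and put $\hat r=g-G\hat c$. For deterministic $w$ and a fixed target, put $v^{(d)}_{p,s}(w)=\mathbb EV_{p,s}(G,g,w)$.

Limits of random variables are in probability unless stated otherwise. We use Gaussian concentration, the Gaussian Poincaré inequality, and two further standard facts.

- The singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [14].
- For $m\ge d$ and a fixed target, $\|G^+g\|^2$ is distributed as a ratio $\chi^2_d/\chi^2_{m-d+1}$ of independent chi-square variables [15, Sec. 3.2].

### A. Proof of Theorem 3.1

We need four lemmas. In Lemmas 4.1 and 4.4, the target may itself be selected from cluster 1 as a function of that cluster's Gram matrix.

***Lemma 4.1:*** For every accurate prior,

$$\|\bar c-\hat c\|\to0,\qquad\|\bar r_\parallel\|-\|\hat r\|\to0,\qquad\|\bar r_\perp\|^2-\sigma^2(1+\|\hat c\|^2)\to0 .$$

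The matrix of all points of cluster 1 has smallest singular value at least $\sigma-o_P(1)$ and norm $O_P(1)$.

*[Proof]:* See Appendix B. □

***Lemma 4.2:*** (a) For each $\mu$ there is a function $v_\mu$ such that $v^{(d)}_{p,s}(w)\to v_\mu(p,s)$ for all $p,s>0$ and all deterministic weights with profile $\mu$. It is differentiable at $(1,\sigma^2)$, with gradient $\frac12(\chi^2\Gamma,\ \Gamma-1)$.

(b) For unit weights, $\|\hat c\|_\infty\to0$, and the empirical distribution of the numbers $\sqrt d\,|\hat c_j|$ converges weakly to the law of $\phi\sqrt\Gamma\,(|Z|-\theta)_+$.

*[Proof]:* See Appendix A. □

***Lemma 4.3:*** Fix $p,s>0$.

(a) $|V_{p,s}(G,g,w)-V_{p,s}(G,g,w')|\le\nu\sqrt{p/s}\,\|g\|\,\|w-w'\|/\sqrt d$.

(b) For each $\delta>0$ there is $c_\delta>0$ with the following property. For large $d$ and any random $w\in[0,1]^m$ such that $(G,w)$ is independent of $g$,

$$\Pr\big(|V_{p,s}(G,g,w)-v^{(d)}_{p,s}(w)|>\delta\big)\le e^{-c_\delta d}.$$

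*[Proof]:* See Appendix C. □

***Lemma 4.4:*** For an accurate prior, put $\hat\gamma=2(\|\bar r_\perp\|^2+\sigma^2\|\bar r\|^2)/\nu^2$.

(a) If $\hat\gamma\le\gamma'+o_P(1)$ for a constant $\gamma'<\gamma$, then $\mathcal F=\emptyset$ w.h.p.

(b) If $\hat\gamma\ge\gamma'-o_P(1)$ for a constant $\gamma'>\gamma$, then for every $\delta>0$, w.h.p. $|\mathcal F|\ge N^{1-\gamma/\gamma'-\delta}$.

*[Proof]:* See Appendix D. □

For an external prior, $(G,w)$ is independent of $g$. Every subsequence has a further subsequence along which the empirical measure of the weights converges almost surely. Lemmas 4.2(a) and 4.3(b) therefore give

$$V_{p,s}(G,g,w)\to v_\mu(p,s)\quad\text{for all }p,s>0.\tag{4.1}$$

Evaluating $H_{p,s}$ at $\hat c$ shows that

$$V_{p,s}\le V_{1,\sigma^2}+\frac{p-1}2\|\hat r\|^2+\frac{s-\sigma^2}2\|\hat c\|^2 .$$

Perturb one parameter at a time by $\pm t$, apply (4.1), and let $t\to0$. Differentiability of $v_\mu$ gives $\|\hat r\|^2\to\chi^2\Gamma$ and $\|\hat c\|^2\to\Gamma-1$. By Lemma 4.1,

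$$\|\bar r_\perp\|^2\to\sigma^2\Gamma,\qquad\|\bar r\|^2\to(\chi^2+\sigma^2)\Gamma,\qquad\hat\gamma\to\gamma^*(\mu).\tag{4.2}$$

Lemma 4.4 completes the proof. □

### B. Proof of Theorem 3.2

First, $\chi\to0$ uniformly in $\mu$. Otherwise $\chi$ is bounded below along some sequence. Then $\theta\le\nu/\chi\to0$, so $a\to\rho$ and $\phi\to1$, which contradicts $a\phi=1-\chi<1$. By (2.3), $\gamma^*(\mu)\sim2\sigma^2\Gamma/\nu^2$ uniformly.

Put $u=\sigma^2/\chi$, so that $\phi=1/(1+u)$. The system (2.2) becomes

$$a=(1-\chi)(1+u),\qquad\frac1\Gamma=\frac{u+\chi}{1+u}+\frac{a-b}{(1+u)^2},\qquad u=\frac{\theta\sqrt\Gamma}K .\tag{4.3}$$

Let $\theta_\star=\sqrt{2\log\Gamma^\star}$. Since $\log\Gamma^\star\sim\frac23\log K$,

$$K\sim\theta_\star(\Gamma^\star)^{3/2}.\tag{4.4}$$

*Proof of the upper bound in Part (a):* It suffices to consider a sequence of profiles with $\Gamma\ge\Gamma^\star$. All terms in the second equation of (4.3) are nonnegative. Hence $u$ and $a-b$ are at most $(1+o(1))/\Gamma$, and $a\to1$.

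Choose $t_0>0$ with $\rho(1-q(t_0))=(\rho-1)/4$. Then

$$\rho-a=\int(1-q(\theta w))\,d\mu\le\frac{\rho-1}4+\mu\{w:\theta w\ge t_0\},$$

so the last set eventually has mass at least $(\rho-1)/2$. Since $\int D(\theta w)\,d\mu=O(1/\Gamma)$, some $t\in[t_0,\theta]$ satisfies $D(t)=O(1/\Gamma)$. This forces $t\to\infty$ and

$$\theta^2\ge t^2\ge(2-o(1))\log\Gamma\ge(1-o(1))\theta_\star^2 .$$

Finally, $\theta\sqrt\Gamma/K=u\le(1+o(1))/\Gamma$. Together with (4.4), this gives $\Gamma\le(1+o(1))\Gamma^\star$. The matching lower bound is Part (b) with $x=1$.

*Proof of Part (b):* Put $\omega=1/\Gamma^\star$ and $z=\Gamma/\Gamma^\star\le1+o(1)$. The hypothesis $\nu=O(\sqrt\sigma)$ gives

$$\sigma^2/\omega^2\asymp\big(\nu^2/(\sigma\log K)\big)^{2/3}\to0 .$$

Let $a_1=(\rho-\kappa)q(\theta)=a-\kappa\ge0$. From (4.3), (4.4) and $\chi u=\sigma^2$,

$$a_1+\chi=u-(x+o(1))\omega,\qquad\frac u\omega\sim\sqrt z\,\frac\theta{\theta_\star}.\tag{4.5}$$

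Suppose that $u/\omega\to\infty$ along a subsequence. Then $\theta/\theta_\star\to\infty$, so $a_1=o(\omega)$. Also $\chi=\sigma^2/u=o(\omega)$. This contradicts the first relation in (4.5). Hence $u=O(\omega)$, and so $a_1$ and $\chi$ are $O(\omega)$ as well.

It follows that $\theta\ge(1-o(1))\theta_\star$ and $a-b=(\rho-\kappa)D(\theta)\sim a_1$. By (4.3), $1/\Gamma\sim u+\chi+a_1=O(\omega)$. Thus $z$ is bounded away from zero. By (4.5), so is $u/\omega$, and therefore $\chi=\sigma^2/u=o(\omega)$.

Pass to a subsequence on which $u/\omega\to u_\infty$ and $z\to z_\infty$. Then $a_1/\omega\to u_\infty-x\ge0$, and

$$1/z_\infty=2u_\infty-x,\qquad u_\infty\ge\sqrt{z_\infty}.$$

There are two cases.

- If $u_\infty=x$, then $z_\infty=1/x$ and $x\ge x^{-1/2}$, so $x\ge1$.
- If $u_\infty>x$, then $q(\theta)\asymp\omega$, so $\theta\sim\theta_\star$ and $u_\infty=\sqrt{z_\infty}$. Hence $2\sqrt{z_\infty}-1/z_\infty=x$. Moreover $1/z_\infty>\sqrt{z_\infty}$, so $z_\infty<1$ and $x<1$.

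Every subsequential limit thus equals $\Lambda(x)$.

*Proof of Part (c):* For $\mu_0$ we have $a=\rho q(\theta)\ge1-\chi$, so $\theta$ is bounded. By Part (a), $u=\theta\sqrt\Gamma/K\to0$. Hence $a\to1$, $\theta\to\theta_0$, and $1/\Gamma\to\rho D(\theta_0)$. For later use, we record that $u=O(1/K)$ and $\chi=O(\nu)$, so

$$\rho q(\theta)=1+O(1/K+\nu)\qquad\text{for }\mu=\mu_0.\tag{4.6}$$

For $\mu_\rho$ we have $a=b=\rho$, so $1-1/\Gamma=(1-\chi)^2/\rho\to1/\rho$. □

### C. Proof of Theorem 3.3

Comparison with $c=0$ gives $\|\hat c\|\le\|g\|/\sigma$. The optimality conditions for $\hat c$, together with $w_j\le1$, give

$$\|G^T\hat r\|\le\sigma^2\|\hat c\|+\lambda\sqrt m\le\sigma+\nu\sqrt\rho+o_P(1).$$

All $d$ singular values of $G$ are at least $\sqrt\rho-1-o_P(1)$, and $\|G^+g\|^2\to1/(\rho-1)$. Therefore

$$\|\hat c\|\ge\|G^+(g-\hat r)\|\ge\frac1{\sqrt{\rho-1}}-\frac{\sigma+\nu\sqrt\rho}{(\sqrt\rho-1)^2}-o_P(1).$$

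Lemma 4.1 gives $\hat\gamma\ge\gamma_{\min}-o_P(1)$, and Lemma 4.4(b) proves the first claim.

The limits in (3.2) follow from Theorem 3.2(c). It remains to bound $(1-1/\rho)\Gamma_0$, which equals $q(1-q)/D$ evaluated at $\theta_0$. Let $M$ be the Gaussian Mills ratio. Sampford's inequality [16] states that $M(t)<4/(3t+\sqrt{t^2+8})$ for $t\ge0$. Hence, for $t>0$,

$$\frac{D(t)}{q(t)}=t\Big(\frac1{M(t)}-t\Big)>\frac{2t}{t+\sqrt{t^2+8}}.$$

Also $1-q(t)\le\min(1,t\sqrt{2/\pi})$. The resulting bound on $q(1-q)/D$ is largest at $t=\sqrt{\pi/2}$, where it equals $(1+\sqrt{1+16/\pi})/2<7/4$. □

### D. Proof of Theorem 3.4

In this proof, $\theta,\chi,\Gamma,\phi$ refer to the profile $\mu_0$. For small $\sigma$, Theorem 3.2(c) gives $\gamma^*(\mu_0)<\gamma$. By Theorem 3.1, $\tilde c$ has no false discovery w.h.p., so we may replace it by the reduced solution. Then $w$ and $i$ are functions of the Gram matrix of cluster 1.

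By Lemmas 4.1 and 4.2(b), $\tilde c\ne0$ w.h.p., $\|\tilde c\|_\infty\to0$, and $w$ has profile

$$\mu^{\bar\varepsilon}=\rho\cdot\mathrm{Law}\Big(\frac{\bar\varepsilon}{\bar\varepsilon+\phi\sqrt\Gamma(|Z|-\theta)_+}\Big).$$

As $\bar\varepsilon\to0$, this converges to $\mu_\kappa$ with $\kappa=\rho q(\theta)$. By (4.6), $\kappa-1=O(\sigma)=o(1/\Gamma^\star)$. Theorem 3.2(b) then gives $\gamma^*(\mu_\kappa)\sim2^{-2/3}\sup_\mu\gamma^*(\mu)\to\infty$. By Lemma 2.2, choosing first $\sigma$ and then $\bar\varepsilon$ small ensures

$$\gamma^*(\mu^{\bar\varepsilon})>2\gamma/\delta .\tag{4.7}$$

*Proof of Parts (a) and (c):* The weights depend on $y_i$, and $i$ is random, so Theorem 3.1 does not apply directly. For each $t\ne1$ in cluster 1, let $\tilde c^{(t)}$ be the reduced unweighted solution for $y_1$ after deleting $y_t$. Let $w^{(t)}$ be the resulting weights on the points of cluster 1 other than $y_t$.

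The vector $\tilde c_{-t}$, obtained by dropping coordinate $t$, solves the same problem with response $y_1-\tilde c_ty_t$. The fitted vector of a LASSO is a proximal map of the response, and is thus 1-Lipschitz. With the singular value bounds of Lemma 4.1, this gives

$$\max_t\|\tilde c_{-t}-\tilde c^{(t)}\|\le O_P(1)\,\|\tilde c\|_\infty\to0 .$$

The rule (1.2) is $(\sqrt d/\bar\varepsilon)$-Lipschitz, so $\max_t\|w_{-t}-w^{(t)}\|/\sqrt d\to0$.

Let $G_{-t}$ collect the $g_j$ with $j\ne t$. The pair $(G_{-t},w^{(t)})$ is independent of $g_t$. Lemma 4.3(b), a union bound over $t$, and Lemma 4.3(a) yield

$$\max_t\big|V_{p,s}(G_{-t},g_t,w_{-t})-v^{(d)}_{p,s}(w_{-t})\big|\to0 .$$

Thus (4.1), and with it (4.2), holds for the target $y_i$ with $\mu=\mu^{\bar\varepsilon}$. Part (c) follows from (4.7) and Lemma 4.4(b), applied with $\delta/2$. For unit weights, the same union bound gives $\hat\gamma\to\gamma^*(\mu_0)<\gamma$ for $y_i$. This completes Part (a).

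*Proof of Part (b):* Compare the weighted reduced objective for $y_1$ at its minimizer and at $\tilde c$. Since $w_j|\tilde c_j|\le\varepsilon$, the weighted residual satisfies

$$\|\bar r\|^2\le\|y_1-Y_T\tilde c\|^2+2\lambda\varepsilon m\ \to\ \nu^2/\theta^2+\sigma^2\Gamma+2\nu\rho\bar\varepsilon ,$$

where the limit uses (4.2) and (2.2). Hence

$$\hat\gamma\le2(1+\sigma^2)\big(\theta^{-2}+\Gamma/\ell^2+2\rho\bar\varepsilon/\nu\big)+o_P(1).$$

For small $\sigma$ and then small $\bar\varepsilon$, the constant on the right is less than $\gamma$. Lemma 4.4(a) applies. □

### E. Proof of Proposition 3.5

Fix $d$ and write $e_j=\sigma e_j'$, with $e_j'$ not depending on $\sigma$. Let $S$ be the favored set, with signal and scaled noise matrices $X_S,E_S'$. Let $x,e'$ belong to the target. Almost surely $x=X_S\beta$ for a unique $\beta$.

Let $\Pi_\sigma$ project onto the orthogonal complement of the span of $Y_S$. The least squares residual on $S$ is $r=\sigma\Pi_\sigma(e'-E_S'\beta)$. As $\sigma\to0$, almost surely

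$$r/\sigma\to\xi=(I-P_1)(e'-E_S'\beta).$$

For $j\in T$ we have $y_j^Tr/\sigma\to x_j^T\xi=0$. For small $\sigma$, the least squares fit therefore solves the reduced problem. Fix $j\in O$. By (2.1) and Fatou's lemma,

$$\liminf_{\sigma\to0}\Pr(\mathcal F\ne\emptyset)\ge\Pr\big(\sqrt d\,|x_j^T\xi|>\ell\big).$$

Given the signals, $\sqrt d\,x_j^T\xi$ is centered Gaussian with variance $d\,\|(I-P_1)x_j\|^2(1+\|\beta\|^2)/n$. As $d\to\infty$, Assumption 3 gives $\|(I-P_1)x_j\|\to1$. Also, $\|\beta\|^2$ is $1+o_P(1)$ times a $\chi_d^2/\chi_1^2$ variable, so $d/\|\beta\|^2=O_P(1)$. Since $n=o(d^2)$, the variance tends to infinity in probability. □

## V. CONCLUSION

In the proportional semi-random regime, at a common regularization factor and small noise, an accurate prior can reduce the ambient dimension needed to avoid false neighbors only by a factor below $7/4$. It can increase that dimension by an unbounded factor, whose exact asymptotics we found for external priors. The damage peaks when about $d$ neighbors are favored, which is also the size of a single SSC neighborhood.

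Two questions remain. One is whether pooling several neighborhoods gives a safe data ordering scheme. The other is to describe the joint limit of $d$ and $\sigma$ that connects Theorem 3.2 with Proposition 3.5.

## APPENDIX

### A. Proofs of Lemmas 2.2 and 4.2

*Existence.* Note that $0<b\le a\le\rho$. For each $\theta>0$, monotonicity shows that the first equation of (2.2) has a unique root $\chi\in(0,1)$. This root is continuous in $\theta$ and at least $\chi_0=\sigma^2/(\sigma^2+\rho)$. The second equation defines $\Gamma\in(1,1/\chi]$, because $b\phi^2\le a\phi=1-\chi$. Thus $\chi\sqrt\Gamma\in[\chi_0,1]$. The intermediate value theorem gives a solution of the third equation, and every solution has $\theta\in[\nu,\nu/\chi_0]$.

*An auxiliary problem.* Take deterministic weights with profile $\mu$, and let $h\sim\mathcal N(0,I_m/d)$. Define

$$A_{p,s}(c)=\frac p2\Big(\sqrt{1+\|c\|^2}-h^Tc\Big)_+^2+\frac s2\|c\|^2+\lambda\sum_jw_j|c_j| .$$

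This function is $s$-strongly convex. Dividing $A_{p,s}$ or $H_{p,s}$ by $p$ reduces to the case $p=1$, with $(\sigma^2,\nu)$ replaced by $(s/p,\nu/p)$. We therefore treat $A=A_{1,\sigma^2}$.

Given any solution of (2.2), put

$$c^\circ_j=\phi\sqrt{\Gamma/d}\ \operatorname{sign}(h_j)\big(\sqrt d\,|h_j|-\theta w_j\big)_+ .$$

By the law of large numbers and (2.2),

$$\|c^\circ\|^2\to\phi^2\Gamma b=\Gamma-1,\qquad\sqrt{1+\|c^\circ\|^2}-h^Tc^\circ\to\sqrt\Gamma(1-a\phi)=\chi\sqrt\Gamma .\tag{A.1}$$

The penalty converges as well, so $A(c^\circ)$ has a deterministic limit $v$.

Since $\theta\chi\sqrt\Gamma=\nu$, the vector $\chi\sqrt\Gamma\,h-(\chi+\sigma^2)c^\circ$ is a subgradient of the weighted $\ell_1$ term at $c^\circ$. By (A.1), the gradient of the other two terms is the negative of this vector, up to an error of norm $o_P(1)$. Strong convexity gives, uniformly in $c$,

$$A(c)\ge A(c^\circ)+\frac{\sigma^2}4\|c-c^\circ\|^2-o_P(1).\tag{A.2}$$

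*Uniqueness and continuity.* Two solutions of (2.2) yield two vectors $c^\circ$, whose distance tends to zero by (A.2). By (A.1), the solutions have the same $\Gamma$ and $\chi$, and hence the same $\theta$. As the parameters vary locally, the solutions stay in a compact set and the equations are continuous. Uniqueness then implies continuity. This proves Lemma 2.2.

*Differentiability.* By (A.2) and scaling, $\min A_{p,s}$ has a limit $v_\mu(p,s)$. Evaluating $A_{p',s'}$ at the vector $c^\circ$ for $(p,s)$ gives

$$v_\mu(p',s')\le v_\mu(p,s)+\frac{p'-p}2\chi^2\Gamma+\frac{s'-s}2(\Gamma-1),$$

where $\chi,\Gamma$ correspond to the parameters $(s/p,\nu/p)$. Exchanging the two parameter pairs and using continuity proves the gradient formula.

*Comparison with $H$.* We use the following theorem [12, Theorem II.1 and (21)]. Let $\mathcal A,\mathcal B$ be compact and $\psi$ continuous. Let the matrix $\Xi$ and the vectors $g',h'$ have independent $\mathcal N(0,1/d)$ entries. Put

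$$\Phi=\min_{\alpha\in\mathcal A}\max_{\beta\in\mathcal B}\ \beta^T\Xi\alpha+\psi(\alpha,\beta),\qquad\Phi'=\min_{\alpha\in\mathcal A}\max_{\beta\in\mathcal B}\ \|\alpha\|\,\beta^Tg'+\|\beta\|\,\alpha^Th'+\psi(\alpha,\beta).$$

Then $\Pr(\Phi<t)\le2\Pr(\Phi'\le t)$. If the sets are convex and $\psi$ is convex-concave, then also $\Pr(\Phi>t)\le2\Pr(\Phi'\ge t)$.

Take $\Xi=[g,G]$, $h'=(h_0,h)$, $\alpha=(1,-c)$ and

$$\psi=-\frac12\|\beta\|^2+\frac{\sigma^2}2\|c\|^2+\lambda\sum_jw_j|c_j| .$$

Fix $R>\max(1/\sigma,\sqrt\Gamma)$, so that the ball of radius $R$ contains $\hat c$ and $c^\circ$ w.h.p. Let $c$ range over a compact subset $\mathcal C$ of this ball, and let $\mathcal B$ be a ball of sufficiently large constant radius. Then $\Phi=\min_{\mathcal C}H_{1,\sigma^2}$ w.h.p. Since $\|g'\|\to1$ and $h_0\to0$, we also have $\Phi'=\min_{\mathcal C}A+o_P(1)$.

Taking $\mathcal C$ to be the whole ball gives $V_{1,\sigma^2}\to v$. The expectations converge because $0\le V_{1,\sigma^2}\le\|g\|^2/2$. By scaling, this proves Lemma 4.2(a).

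Now let $f_d$ be functions with bounded Lipschitz constants such that $f_d(c^\circ)$ tends to a constant $f$. Take $\mathcal C=\{c:\|c\|\le R,\ |f_d(c)-f|\ge\delta\}$. By (A.2), w.h.p. $\min_{\mathcal C}A$ exceeds $v$ by a positive constant. The first comparison inequality gives the same for $H_{1,\sigma^2}$. Hence $\hat c\notin\mathcal C$ w.h.p., so $f_d(\hat c)\to f$. Apply this to $\|c\|_\infty$, and to $m^{-1}\sum_j\varphi(\sqrt d|c_j|)$ for bounded Lipschitz $\varphi$, to obtain Lemma 4.2(b). □

### B. Proof of Lemma 4.1

Let $\tilde Y=[y,Y_T]$. We have $\max_j|\|g_j\|-1|\to0$ and $m/n\to0$. The Gaussian singular value bounds therefore give, in operator norm,

$$U^T\tilde Y=[g,G]+o_P(1),\qquad\tilde Y^T(I-P_1)\tilde Y=\sigma^2I+o_P(1),\tag{B.1}$$

with $\|[g,G]\|=O_P(1)$. These estimates are unaffected by permuting columns, so they hold for a selected target. They imply the stated singular value bounds.

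By (B.1), the reduced objective equals $H_{1,\sigma^2}(c)+\sigma^2/2+o_P(1)(1+\|c\|^2)$, uniformly in $c$ and $w$. Comparison with $c=0$ shows that $\bar c$ and $\hat c$ are bounded in probability. Hence $H_{1,\sigma^2}(\bar c)\le H_{1,\sigma^2}(\hat c)+o_P(1)$, and strong convexity gives $\|\bar c-\hat c\|\to0$. Applying (B.1) to the vector $(1,-\bar c)$ proves the other two claims. □

### C. Proof of Lemma 4.3

Let $c$ minimize $H_{p,s}$ and put $r=g-Gc$. We drop the subscripts $p,s$. Comparison with $c=0$ gives

$$\frac p2\|r\|^2+\frac s2\|c\|^2\le V\le\frac p2\|g\|^2 .\tag{C.1}$$

Part (a) follows by evaluating each objective at the other's minimizer and applying the Cauchy–Schwarz inequality.

For Part (b), put $\bar V(G,w)=\mathbb E_gV(G,g,w)$. We show that averaging over the target makes $\bar V$ concentrated enough to allow a union bound over all weights.

The minimizer is unique, so $\nabla_gV=pr$ and $\nabla_GV=-p\,rc^T$. The map $g\mapsto Gc$ is the proximal map of an even convex function. Hence $g\mapsto r$ is odd and 1-Lipschitz. For every unit vector $\beta$, the variable $\beta^Tr$ has mean zero, and the Poincaré inequality gives $\mathbb E_g(\beta^Tr)^2\le1/d$. Consequently,

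$$\|\mathbb E_g[c_jr]\|^2=\sup_{\|\beta\|=1}\big(\mathbb E_g[c_j\,\beta^Tr]\big)^2\le\frac{\mathbb E_gc_j^2}d .$$

The bound (C.1) justifies differentiation under the expectation and gives $\mathbb E_g\|c\|^2\le p/s$. Summing over $j$, we obtain $\|\nabla_G\bar V\|_F^2\le p^3/(sd)$. The entries of $G$ have variance $1/d$, so for each deterministic $w$,

$$\Pr\big(|\bar V(G,w)-v^{(d)}(w)|>t\big)\le2\exp\Big(-\frac{st^2d^2}{2p^3}\Big).$$

A grid of spacing $1/d$ in $[0,1]^m$ has $e^{O(d\log d)}$ points. By Part (a), rounding to this grid changes $\bar V$ and $v^{(d)}$ by $O(1/d)$. Therefore

$$\sup_w|\bar V(G,w)-v^{(d)}(w)|\le\delta/2$$

except with probability $e^{-\Omega(d^2)}$.

Finally, condition on $(G,w)$. Since $\|\nabla_gV\|\le\sqrt{2pV}$, the function $\sqrt V$ is $\sqrt{p/2}$-Lipschitz in $g$. Its variance is thus $O(1/d)$, and its deviations of constant size have probability $e^{-\Omega(d)}$. As $\bar V\le p/2$, it follows that $|V-\bar V|\le\delta/2$ except with probability $e^{-\Omega(d)}$. □

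### D. Proof of Lemma 4.4

*Step 1: Isotropy.* By Lemma 4.1, $\|\bar r_\perp\|\ge\sigma-o_P(1)$ and $\|\bar r\|\le\|y\|=O_P(1)$. Orthogonal maps preserving $\mathcal S_1$ preserve the law of cluster 1 and leave its Gram matrix unchanged. They therefore fix the target index, the weights and $\bar c$. Hence $\bar r_\parallel$ and $\bar r_\perp$ are rotation invariant in $\mathcal S_1$ and $\mathcal S_1^\perp$, respectively.

For $k\ne1$, Markov's inequality gives $\|P_k\bar r_\parallel\|^2=O_P(\mathit{aff}(1,k)^2)=o_P(d/n)$. The matrix $(I-P_1)P_k(I-P_1)$ has eigenvalues in $[0,1]$ and trace $(1-o(1))d$. Chebyshev's inequality for its Gaussian quadratic form then gives

$$\|P_k\bar r\|^2=(1+o_P(1))\,\|\bar r_\perp\|^2\,d/n .\tag{D.1}$$

*Step 2: Correlations.* For $j\in O$ in cluster $k$, write $x_j=x_j'/\|x_j'\|$ with $x_j'\sim\mathcal N(0,P_k/d)$, and put $y_j'=x_j'+e_j$. Then $\max_j|\|x_j'\|-1|\to0$ and $\|Y_O-Y_O'\|\to0$. Both matrices have norm at most a constant w.h.p.

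Given cluster 1, the variables $\bar r^Ty_j'$ are independent centered Gaussians. By (D.1), their variances are

$$\frac{\|P_k\bar r\|^2}d+\frac{\sigma^2\|\bar r\|^2}n=(1+o_P(1))\,\frac{\hat\gamma}\gamma\cdot\frac{\lambda^2}{2\log N}.\tag{D.2}$$

Likewise $\max_j|\bar r^Tx_j'|=O_P(\lambda)$. Thus $\zeta=Y_O^T\bar r$ satisfies $\|\zeta\|_\infty=O_P(\lambda)$ and $\max_j|\zeta_j-\bar r^Ty_j'|=o_P(\lambda)$.

In case (a), (D.2) and a union bound give $\|\zeta\|_\infty<\lambda$ w.h.p., and (2.1) finishes the proof.

In case (b), we may assume $\delta<1-\gamma/\gamma'$. For a small constant $\eta>0$, let $J=\{j\in O:|\zeta_j|\ge(1+\eta)\lambda\}$. By (D.2), Gaussian tail asymptotics and conditional independence, w.h.p.

$$|J|\ge N^{1-\gamma/\gamma'-\delta/2}.\tag{D.3}$$

*Step 3: A restricted singular value bound.* Let $Q$ project onto the orthogonal complement of the span of cluster 1. That span lies in the sum of $\mathcal S_1$ and a uniformly random $(m+1)$-dimensional subspace of $\mathcal S_1^\perp$. Hence

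$$\mathbb E\big[1-\operatorname{tr}(QP_k)/d\big]\le\mathit{aff}(1,k)^2+\frac{m+1}{n-d}\to0 .$$

Condition on cluster 1. For a fixed unit vector $\beta$, the vector $QY_O'\beta$ is centered Gaussian. Its covariance has norm at most $2/d$ and trace at least $1-o_P(1)$, uniformly in $\beta$. So $\|QY_O'\beta\|\ge3/4$ except with conditional probability $e^{-c_1d}$, for a constant $c_1>0$.

The unit vectors with at most $c_0d$ nonzero entries have a net of any fixed mesh with at most $e^{c_1d/2}$ points, provided the constant $c_0>0$ is small enough. Using the operator norm bounds of Step 2, we conclude that w.h.p.

$$\|QY_O\beta\|\ge\|\beta\|/2\quad\text{whenever }\|\beta\|_0\le c_0d .\tag{D.4}$$

*Step 4: Counting.* Let $c=(c_T,c_O)$ solve (1.1), with residual $r$, and put

$$\Delta=\bar r-r=Y_T(c_T-\bar c)+Y_Oc_O .$$

Since $\|Y_O^Tr\|_\infty\le\lambda$,

$$\eta\lambda\sqrt{|J|}\le\|Y_O^T\Delta\|\le\|Y_O\|\,\|\Delta\| .\tag{D.5}$$

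Monotonicity of the subdifferential gives $(c_T-\bar c)^TY_T^T\Delta\le0$. Also $c_O^TY_O^Tr=\lambda\|c_O\|_1\ge0$. Therefore

$$\|\Delta\|^2\le c_O^T\zeta\le\|\zeta\|_\infty\sqrt{|\mathcal F|}\,\|c_O\| .$$

If $|\mathcal F|>c_0d$, the claim holds for large $d$. Otherwise (D.4) gives $\|c_O\|\le2\|Q\Delta\|\le2\|\Delta\|$, so $\|\Delta\|\le2\|\zeta\|_\infty\sqrt{|\mathcal F|}$. With (D.5), this yields $|J|\le O_P(1)\,|\mathcal F|$, and (D.3) completes the proof. □
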